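# Adaptive Regression on the Real Line with General Noise: Exact Risks and Weak Equivalence to White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** An infinitely differentiable function of unknown smoothness is observed on an equidistant grid and is to be estimated at a point. The errors are independent, with a common density which need not be known, smooth, or have any moments. For a wide family of such densities we find the adaptive risk up to a factor $1+o(1)$. It is determined by a truncated Kullback–Leibler divergence and an extremal problem for band-limited functions. We then determine when a model with finite Fisher information is weakly equivalent to Gaussian white noise, that is, has the same adaptive risk. The white noise value is always attainable. It is optimal if and only if an explicit condition holds, and it is always optimal outside a set of accuracy levels of logarithmic density zero. On the exceptional set the price of adaptation can almost disappear.

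**Keywords:** Adaptive Estimation, Exact Constants, Non-Gaussian Noise, Weak Equivalence, Band-limited Functions.

## 1 Introduction

Estimating a function at a point without knowing its smoothness costs a logarithmic factor (Lepski, 1990). In Gaussian white noise this cost is known exactly for many functional scales; see Lepski and Spokoiny (1997), Tsybakov (1998), Lepski and Levit (1998), and Klemelä and Tsybakov (2001). Butucea (2001) obtained constants of the same Gaussian type for densities. It is natural to ask how far such results describe the regression model

$$y_\ell=f(\ell h)+\xi_\ell,\qquad \ell=0,\pm1,\pm2,\dots,\tag{1}$$

for which white noise is meant to stand.

Artiles and Levit (2003) took up this question for classes $\mathcal A(\gamma,\beta,r)$ of infinitely differentiable functions. For $\mathcal N(0,\sigma^2)$ errors and the loss $|\cdot|^p$ they showed that the best adaptive accuracy $\psi_h$ is given by

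$$\psi_h^2=p\log s_h\,\frac{\sigma^2hs_h}{\pi},\tag{2}$$

where $s_h$ is the effective bandwidth of the class. This is the value in white noise of variance $\sigma^2h$. They called such an agreement *weak equivalence*, sought conditions for it, and noted that the theory of equivalent experiments (Brown and Low, 1996a) does not supply them.

With Gaussian errors, weak equivalence is a matter of discretization. With other errors, asymptotic equivalence (Grama and Nussbaum, 2002) suggests replacing $\sigma^2$ by the inverse Fisher information $1/I$. However, the adaptive risk is decided by events of probability about $s_h^{-p/2}$, which a limit experiment does not see. For irregular errors even the limit experiment changes (Ibragimov and Has'minskii, 1981; Meister and Reiß, 2013). Adaptive rates under non-Gaussian errors have been obtained for finite smoothness, for instance by Chichignoud and Lederer (2014) and Jirak, Meister and Reiß (2014). To our knowledge, exact constants have not.

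Our first main result, Theorem 2, gives the exact adaptive risk for a general family of noise laws. In its simplest case the Kullback–Leibler divergence of a shift $\theta$ behaves like $D|\theta|^q$, $0<q\le2$, and

$$\psi_h=\Big(\frac{\mathscr C_q}{\pi D}\,\frac pq\,hs_h\log s_h\Big)^{1/q}.\tag{3}$$

Here $\mathscr C_q$ is the best constant in $|\phi(0)|^q\le\mathscr C_q\int|\phi|^q$ for real functions of exponential type $\pi$ (see Brevig et al., 2024). Formula (2) is the case $q=2$. The theorem also covers one-sided errors. For triangular errors, which are locally asymptotically normal, it shows that the white noise constant fails when $s_h$ is a power of $1/h$.

Our second main result, Theorem 4, settles weak equivalence for all errors with $I<\infty$. The value (2), with $\sigma^2=1/I$, is always attained. We give a necessary and sufficient condition for its optimality, and show that it can be beaten only on a sparse set of accuracy levels. We also construct a smooth density for which the factor $\log s_h$ in (2) drops to $(\log s_h)^{o(1)}$ along a sequence of bin-widths.

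The construction uses several known ideas. Estimation by robust tests on a net is due to Le Cam (1973) and Birgé (1983). Regularized likelihood ratios and their comparison with the Hellinger distance appear in Birgé and Massart (1993), Wong and Shen (1995), and Baraud (2011). Our selection rule descends from Lepski (1990) and Goldenshluger and Lepski (2008). The lower bound follows the two-point scheme of Lepski (1990) and Brown and Low (1996b). The main change is that a coarse estimate is challenged by local likelihood ratio tests, with all admissible levels of truncation, on observations it has not used. No claim of computational efficiency is made.

Section 2 describes the model and Section 3 collects three lemmas. Section 4 treats a known class. Section 5 gives the exact adaptive risk, and Section 6 deals with weak equivalence.

## 2 The Model

**Definition 1** *For $\alpha=(\gamma,\beta,r)\in(0,\infty)^3$, the class $\mathcal A(\alpha)$ consists of the continuous real functions $f\in L^2(\mathbb R)$ whose Fourier transform $\mathcal F[f](t)=\int e^{itx}f(x)\,dx$ satisfies*

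$$\int\frac{\gamma}{\beta^2}\,e^{2|\gamma t|^r}|\mathcal F[f](t)|^2dt\le1.\tag{4}$$

The errors in (1) are independent, with a density $g$ that does not depend on $h$. Put

$$H(\theta)=\int\big(\sqrt{g(y-\theta)}-\sqrt{g(y)}\big)^2dy,\qquad \rho(t)=\min\{\theta>0:H(\theta)\ge t\},\quad 0<t\le1.\tag{5}$$

Our only standing assumption is that **$H$ is regularly varying at zero, with an index $q\in(0,2]$**. This holds whenever $I<\infty$, and also for the usual jumps, cusps and poles.

The function $\sqrt H$ is even, continuous and subadditive, and it is bounded away from zero outside each neighbourhood of zero. Together with Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) this gives, for $z=|\theta|/\rho(t)$,

$$H(\theta)\le t(1+z)^2;\qquad H(\theta)\le Ctz^{q/2}\ \ (z\le1);\qquad H(\theta)\ge c\min(1,tz^{q/2})\ \ (z\ge1).\tag{6}$$

Since $\rho$ is regularly varying with index $1/q$, we also have, for $1\le z\le1/t$,

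$$cz^{1/3}\le\frac{\rho(zt)}{\rho(t)}\le Cz^{2/q},\qquad \log\frac{\rho(zt)}{\rho(t)}\sim\frac{\log z}q\quad(z\to\infty,\ zt\to0).\tag{7}$$

**Remark 1** Every $f\in\mathcal A(\alpha)$ vanishes at infinity. Hence the empirical distribution of $y_1,\dots,y_n$ converges weakly, almost surely, to the error law. On the infinite grid this law can thus be read off the data. We describe our estimators in terms of $g$, and all results remain true when $g$ is unknown.

The bandwidth of the class $\mathcal A(\alpha)$ is

$$s_h=s_h(\alpha)=\frac1\gamma\Big(\log\frac{\beta}{\gamma\,\rho(h/\gamma)}\Big)^{1/r}.\tag{8}$$

**Definition 2** *A family $\mathcal K_h$ of sets of parameters is a regular scale if, for some $\delta>0$, all small $h$ and all $\alpha\in\mathcal K_h$,*

$$\delta\le r\le1/\delta,\qquad h^{1-\delta}\le\gamma\le1/h,\qquad h^{-\delta}\rho(h/\gamma)\le\beta/\gamma\le h^{-1/\delta}.$$

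Fixed compact sets of parameters are regular. On a regular scale $(\gamma s_h)^r\asymp\log(1/h)$ and $hs_h\le h^{\delta/2}$. For Gaussian errors, (8) is equivalent to the bandwidth of Artiles and Levit (2003), and our scales are essentially those of their Theorem 6, with polynomial upper bounds added.

The classes are translation invariant, so we estimate $f(0)$ from the design $x_\ell=\ell h-x$, where $x$ is the original point. Unless stated otherwise, limits are taken as $h\to0$, uniformly over the scale and over $f$. The letters $c,C$ denote positive constants which may depend on $g$, $p$ and the scale. We write $B_s$ for the entire functions of exponential type at most $s$ which are real and bounded on $\mathbb R$.

## 3 Auxiliary Results

Let $g_0,g_1,g_2$ be densities and $H_{ik}=\int(\sqrt{g_i}-\sqrt{g_k})^2$. For $M\ge1$ put $\epsilon=e^{-M}$ and

$$\bar g=(1-\epsilon)g_0+\epsilon g_1,\qquad L_M=\log\frac{g_1}{\bar g},\qquad K_M=\int g_1L_M,\qquad T=2\,\frac{g_1-g_0}{g_1+g_0},\tag{9}$$

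with $L_M=T=0$ where $g_0=g_1=0$. Thus $L_M\le M$, and $K_M$ is a truncated Kullback–Leibler divergence. When $g_0=g$ and $g_1=g(\cdot-\theta)$ we write $L_M(y,\theta)$ and $K_M(\theta)$.

**Lemma 1** *The following hold with absolute constants.*

(a) $\int g_2e^{L_M}\le1+5e^MH_{02}$ *and* $\int g_2e^{T/32}\le1-H_{01}/256+H_{02}$.

(b) *$K_M$ increases with $M$, and*
$$K_M\asymp\int(\sqrt{g_1}-\sqrt{g_0})^2\big(1+\min\{M,\log_+(g_1/g_0)\}\big).$$
*In particular $cH_{01}\le K_M\le CMH_{01}$, and $K_{M'}\ge c(M'/M)K_M$ for $M'\le M$.*

(c) $|K_M(\theta)-K_M(\theta')|\le CM\{H(\theta-\theta')(H(\theta)+H(\theta'))\}^{1/2}$.

(d) *Let $S=\sum L_M(\xi_\ell+\theta_\ell,\theta_\ell)$ and $\Sigma=\sum K_M(\theta_\ell)<\infty$. Then $\mathbf ES=\Sigma$, $\mathbf{Var}\,S\le CM\Sigma$, and*
$$\mathbf P\{S\le(1-\eta)\Sigma\}\le\exp(-c\eta^2\Sigma/M),\qquad 0<\eta<1.$$

**Proof.** (a) For any $0<\epsilon\le1/2$ let $V=(g_1-g_0)/\bar g$ and $X=\int\bar gV^2\ge H_{01}$. We have $|V|\le1/\epsilon$ and $g_0=\bar g(1-\epsilon V)\le2\bar g$. Hence $\int g_0V=-\epsilon X$ and $\int g_0V^2\le2X$. Write $g_2=(\sqrt{g_0}+e)^2$, so that $\int e^2=H_{02}$. Then

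$$\int g_2V\le-\epsilon X+2\sqrt{2XH_{02}}+\frac{H_{02}}\epsilon\le-\frac{\epsilon X}2+\frac{5H_{02}}\epsilon,\qquad \int g_2V^2\le4X+\frac{2H_{02}}{\epsilon^2}.$$

The first claim follows from $e^{L_M}=1+(1-\epsilon)V$. For the second take $\epsilon=1/2$, so that $V=T$, and use $e^z\le1+z+z^2$ for $|z|\le1$.

(b) We have $K_M=\int F$, where $F=g_1\log(g_1/\bar g)-g_1+\bar g\ge0$. Where $g_1=0$, $F=(1-\epsilon)g_0$. Elsewhere $F=g_1(U-1-\log U)$, with $U=\epsilon+(1-\epsilon)z$ and $z=g_0/g_1$. Thus $F$ increases with $M$. Moreover $U-1-\log U$ is of order $(\sqrt z-1)^2$ for $z\ge1/2$, and of order $1+\min(M,\log(1/z))$ for $z<1/2$.

(c) Since $\partial F/\partial g_1=L_M-\epsilon(e^{L_M}-1)$,
$$|\partial F/\partial\sqrt{g_1}|\le2\sqrt{g_1}\,|L_M|\le CM|\sqrt{g_1}-\sqrt{g_0}|.$$
Apply the mean value theorem and the Cauchy–Schwarz inequality.

(d) For $L\le M$ and $0\le\mu\le1$, both $\mu^2L^2$ and $e^{-\mu L}-1+\mu L$ are at most $CM\mu^2(e^{-L}-1+L)$. Also $\int g_1(e^{-L_M}-1+L_M)\le K_M$. This bounds the variance and gives $\mathbf Ee^{-\mu S}\le\exp(-\mu\Sigma+CM\mu^2\Sigma)$. Take $\mu=\eta/(2CM)$. □

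We shall use the Poisson bound for $\chi\in B_s$ (Boas, 1954, Section 6.5):

$$\log|\chi(u+iv)|\le s|v|+\frac1\pi\int\frac{|v|\log|\chi(t)|}{(t-u)^2+v^2}\,dt.\tag{10}$$

For $W\ge1$ let $\mathcal E_W=\{\chi\in B_1:|\chi(u)|\le\exp(W^{1/3}+|u|^{1/3}),\ u\in\mathbb R\}$, equipped with the uniform distance on $[-W,W]$.

**Lemma 2** (a) *Every subset of $\mathcal E_W$ contains an $e^{-W}$-net with at most $\exp(CW^2)$ elements.*

(b) *There is an absolute $c_0>0$ with the following property. If $W\ge2$, $\chi\in\mathcal E_W$ and $\max_{[-W,W]}|\chi|>R\ge10$, then $|\chi|\ge R/3$ on an interval of length $c/W$ inside $\{c_0\le|u|\le W\}$.*

**Proof.** By (10), $|\chi(z)|\le e^{CW}$ for $|z|\le2W$. So a Taylor polynomial $P$ of degree at most $C_0W$ approximates $\chi$ on $[-W,W]$ within $e^{-W}/4$. Its coefficients in the variable $u/W$ are bounded by $e^{CW}$. Discretizing them proves (a).

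Let $\|P\|$ be the maximum of $|P|$ on $[-W,W]$. Bernstein's inequality gives $|P'|\le2C_0\|P\|$ on $[-W/2,W/2]$. With $c_0=1/(8C_0)$, it follows that $|P|\ge\frac34\|P\|$ at some point of $\{c_0\le|u|\le W\}$. Markov's inequality $|P'|\le C_0^2W\|P\|$ now gives (b). □

**Lemma 3** *On a regular scale the following hold for small $h$.*

(a) *Let $s'=(1+\log^{-1/2}(1/h))s_h$. For each $f\in\mathcal A(\alpha)$ there is $f^*\in B_{s'}$ with $\|f^*\|_\infty\le h^{-C}$ and*
$$\|f-f^*\|_\infty\le\rho(hs_h)\exp\big(-c\sqrt{\log(1/h)}\big).$$

(b) *For fixed $\eta,A>0$ and $\phi\in B_{1-\eta}\cap L^2$, the class $\mathcal A(\alpha)$ contains $a\phi(s_h\cdot)$ whenever $|a|\le\rho(hs_h)\log^A(1/h)$.*

**Proof.** By (8) and (7),
$$\frac\beta\gamma e^{-(\gamma s_h)^r}=\rho(h/\gamma)\le\rho(hs_h)\le\rho(h/\gamma)\log^C(1/h).$$
Define $f^*$ by restricting $\mathcal F[f]$ to $[-s',s']$. The Cauchy–Schwarz inequality gives $|f^*|\le C\beta/\gamma$ and $|f-f^*|\le C(\beta/\gamma)(\gamma s')^{1/2}e^{-(\gamma s')^r}$. This proves (a), because $(\gamma s_h)^r\asymp\log(1/h)$. In (b) the integral (4) is at most $C(a\gamma/\beta)^2\exp\{2(1-\eta)^r(\gamma s_h)^r\}$, which tends to zero. □

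## 4 Minimax Regression in $\mathcal A(\gamma,\beta,r)$

Linear estimators are of no use under our assumptions. We replace them by successive corrections on shrinking windows. The resulting estimator ignores the observations closest to the origin, which are kept for the tests of Section 5.

**Lemma 4** *Let $N=1/(hs)\ge\exp\sqrt{\log(1/h)}$ and $\rho=\rho(hs)$. There is an estimator $\hat f\in B_s$, using only observations with $|sx_\ell|\ge c_0$, with the following property. Suppose $f^*\in B_s$, $\|f-f^*\|_\infty\le\rho$ and $\|f^*\|_\infty\le\rho h^{-A}$ for a fixed $A$. Then, for small $h$, the variable*

$$Z=\sup_x\frac{|\hat f(x)-f^*(x)|}{\rho\exp(|sx|^{1/3})}\tag{11}$$

*satisfies $Z\le\exp(C\log^{4/3}(1/h))$ and*

$$\mathbf P_f(Z>z)\le C\exp(-z^{q/8})+\exp(-\sqrt N).\tag{12}$$

*In particular, each moment of $Z$ is bounded.*

**Proof.** We work in the variable $u=sx$. Let $W_0$ be the least power of 2 exceeding $\log^4(1/h)$, and let $W_1$ be a large fixed power of 2. Put $R_W=\exp(W^{1/3}/2)$ and

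$$\mathcal U_W=\big\{\chi\in B_1:\ |\chi(u)|\le(2W)^{-1}\exp\big(\max(W,|u|)^{1/3}\big)\big\}.$$

*Construction.* Start from $\hat f=0$ and run through the stages $W=W_0,W_0/2,\dots,W_1$. Stage $W$ uses the indices $\ell\equiv W\pmod{2W}$ with $c_0\le|u_\ell|\le W$. Different stages thus use disjoint data.

Take a net of $\mathcal U_W$ as in Lemma 2(a). Say that a net point $\chi$ *beats* $\chi'$ if the sum of the statistics $T$ over these indices is positive, where $g_1$ and $g_0$ are the shifts of $g$ by $(\hat f+\rho\chi)(u_\ell)$ and $(\hat f+\rho\chi')(u_\ell)$. Two points cannot beat each other. Choose a point $\chi$ which beats all points at distance more than $R_W$ from it, or any net point if there is none. Replace $\hat f$ by $\hat f+\rho\chi$.

*One stage.* Suppose that $\chi^*=(f^*-\hat f)/\rho\in\mathcal U_W$ before stage $W$. This is true for $W=W_0$. Let $\chi_0$ be a net point nearest to $\chi^*$. Call the stage successful if $\chi_0$ beats all points farther than $R_W$ from it. The chosen $\chi$ is then within $R_W$ of $\chi_0$. So $|\chi^*-\chi|\le R_W+1$ on $[-W,W]$, while $|\chi^*-\chi|\le W^{-1}\exp(|u|^{1/3})$ elsewhere. Hence $\chi^*-\chi\in\mathcal U_{W/2}$ if $W_1$ is large.

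Let $\chi'$ be farther than $R_W$ from $\chi_0$. By Lemma 2(b), $|\chi'-\chi_0|\ge R_W/3$ at no fewer than $cN/W^2$ of the design points of the stage. The stage has at most $N+1$ points, and $|f-\hat f-\rho\chi_0|\le2\rho$ at each of them. By Lemma 1(a), (6) and a union bound, the conditional probability of failure is at most

$$\exp\{CW^2-cW^{-2}\min(N,R_W^{q/2})\}\le\exp(-R_W^{q/4})+\exp(-N^{2/3}).$$

*Conclusion.* Suppose all stages before $W$ succeed. Adding the bounds for the remaining corrections shows that $Z\le R_W^2$. For $W=W_0$ this is the deterministic bound. For $R_W^2\le z<R_{2W}^2$, summing the failure probabilities of the earlier stages gives (12). □

**Theorem 1** *For every $p>0$, uniformly on a regular scale,*
$$\inf_{\tilde f}\sup_{f\in\mathcal A(\alpha)}\mathbf E_f|\tilde f-f(0)|^p\asymp\rho(hs_h)^p.$$

**Proof.** For the upper bound use Lemmas 3(a) and 4 with $s=2s_h$. For the lower bound take a rapidly decreasing $\phi\in B_{1/2}$ with $|\phi|\le\phi(0)=1$, and let $f=c\rho(hs_h)\phi(s_h\cdot)$. By Lemma 3(b), $f\in\mathcal A(\alpha)$. By (6), $\sum H(f(x_\ell))\le1/4$ for small $c$. So the total variation distance between $\mathbf P_f$ and $\mathbf P_0$ is at most $1/2$, and the two-point bound applies. □

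## 5 Adaptive Minimax Regression

### 5.1 The Adaptive Risk in Functional Scales

We use the optimality criterion of Lepski and Levit (1998) and Artiles and Levit (2003). A regular scale is *pseudo-parametric* (PP) if $s_h$ is bounded on it, and *non-parametric* (NP) if $s_h\to\infty$ uniformly on it. Fix $p>0$. Let $\mathcal F_p$ be the class of estimators whose risk is $O(\rho(h)^p)$ on every PP scale. Let $\mathcal F_p^0\supset\mathcal F_p$ be the class for which this is required only at $f=0$.

**Definition 3** *We call $\psi_h=\psi_h(\alpha)$ the adaptive risk if there is $\hat f_h\in\mathcal F_p$ such that, on every NP scale,*

$$\limsup_{h\to0}\ \sup_{\alpha\in\mathcal K_h}\ \sup_{f\in\mathcal A(\alpha)}\psi_h^{-p}\,\mathbf E_f|\hat f_h-f(0)|^p\le1,\tag{13}$$

*while every $\tilde f_h\in\mathcal F_p^0$ satisfies, on every NP scale,*

$$\liminf_{h\to0}\ \inf_{\alpha\in\mathcal K_h}\ \sup_{f\in\mathcal A(\alpha)}\psi_h^{-p}\,\mathbf E_f|\tilde f_h-f(0)|^p\ge1.\tag{14}$$

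Such an $\hat f_h$ is adaptively minimax in the sense of those papers.

Let $\mathbb S$ be the smallest closed interval carrying the noise, and let $Q(\theta)=\mathbf P(\xi_0+\theta\notin\mathbb S)$.

**Definition 4** *The noise is Kullback regular if, for each of the two signs, one of the following holds as $\theta\downarrow0$ and $M\to\infty$ jointly, and (i) holds for at least one sign.*

(i) $\dfrac{K_M(\pm\theta)-MQ(\pm\theta)}{H(\theta)}\to b_\pm<\infty$ *and* $\dfrac{Q(\pm\theta)\log(1/\theta)}{H(\theta)}\to\nu_\pm<\infty$.

(ii) *$K_M(\pm\theta)/H(\theta)\to\infty$. We then put $b_\pm=\infty$ and $\nu_\pm=0$.*

By Lemma 1(b), $b_\pm>0$. Write $b(t)=b_+t_+^q+b_-t_-^q$ and $\nu(t)=\nu_+t_+^q+\nu_-t_-^q$, with $0\cdot\infty=0$. Put

$$\Lambda=\frac pq\log s_h,\qquad\lambda=\frac{\log s_h}{\log(1/(hs_h))}.$$

On an NP scale $\Lambda\to\infty$ and $\lambda$ is bounded.

**Theorem 2** *For Kullback regular noise and any $p>0$, the adaptive risk is*

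$$\psi_h=\rho(hs_h\Lambda)\,\mathcal C(\lambda),\qquad \mathcal C(\lambda)=\sup\Big\{|\phi(0)|\,e^{-\lambda\int\nu(\phi)}:\ \phi\in B_1,\ \int b(\phi)\le1\Big\}.\tag{15}$$

The function $\mathcal C$ is positive and finite. It is continuous, because $\int\nu(\phi)$ is bounded on the admissible set. The constraint in (15) expresses the evidence which many observations accumulate against a smooth fit. The exponential factor accounts for the chance that a single observation excludes that fit outright.

**Example 1** Suppose (i) holds with $Q=0$ and $K_M(\theta)\sim D|\theta|^q$. Then (15) reduces to (3). This applies to $g\propto|y|^{q-1}e^{-|y|}$ with $0<q<2$, $q\ne1$, as the substitution $y=\theta z$ and dominated convergence show.

It also applies to a symmetric $g$ such that $\log g$ is Lipschitz apart from two jumps, at which $g$ passes between values $g_-$ and $g_+$. In that case $q=1$ and $D=(g_+-g_-)\log(g_+/g_-)$. The constant $\mathscr C_1=0.5409\ldots$ is that of Hörmander and Bernhardsson (1993).

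**Example 2** For standard exponential errors, $H(\theta)\sim|\theta|$, $b_+=1$, $b_-=\infty$ and $\nu_\pm=0$. Admissible functions are non-negative, and Poisson summation shows that the Fejér kernel is extremal. Hence
$$\psi_h\sim\frac{p\,hs_h\log s_h}{2\pi}.$$

**Example 3** For the triangular density $g(y)=(1-|y|)_+$ we have $Q(\theta)=\theta^2/2$ and $H(\theta)\sim\frac12\theta^2\log(1/|\theta|)$. Points within $O(\theta)$ of $\pm1$ contribute $O(\theta^2)$ to $K_M-MQ$, uniformly in $M$. A quadratic expansion elsewhere gives $b_\pm=2$ and $\nu_\pm=1$. Therefore

$$\psi_h^2\sim\frac{p\,hs_h}{\pi}\times\begin{cases}\lambda e^{-\lambda},&s_h\le h^{-1/2},\\ e^{-1},&s_h\ge h^{-1/2}.\end{cases}$$

This noise is locally asymptotically normal, with effective information $\log(1/(hs_h))$. Formula (2) would therefore predict $p\lambda hs_h/\pi$. The prediction is correct only when $\lambda\to0$.

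### 5.2 The Adaptive Estimator: Upper Bound

**The estimator.** Let $J$ be the largest integer with $h2^J\le\exp(-\sqrt{\log(1/h)})$. For $0\le j\le J$ let $\hat f_j$ be the estimator of Lemma 4 with $s=2^j$, and put

$$\rho_j=\rho(h2^j),\qquad\|d\|_j=\sup_x\frac{|d(x)|}{\rho_j\exp(|2^jx|^{1/3})}.$$

These norms decrease with $j$. For $j<n\le J$ define

$$t_{jn}=p\log(\rho_n/\rho_j)+\log^2(n+2),\qquad\tau_{jn}=t_{jn}^{8/q},\qquad W_n=\log^4(n+2).$$

Let $\mathcal I_n=\{\ell:|2^nx_\ell|\le W_n\}$, and let $\mathcal N_n$ be a net of $\mathcal E_{W_n}$ as in Lemma 2(a). Let $k_n$ be the least power of 2 which is at least $\log^2(n+2)$. Call the pair $(j,n)$ *distant* if $n-j\ge k_n$.

The pair $(j,n)$ is *rejected* in each of the following cases, and *accepted* otherwise.

**(R1)** $\|\hat f_j-\hat f_i\|_i>2\tau_{jn}$ for some $j<i\le n$.

**(R2)** The pair is distant, and for some $\ell\in\mathcal I_n$ the residual $y_\ell-\hat f_{n-k_n}(x_\ell)$ lies farther than $\rho_n$ from $\mathbb S$.

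**(R3)** The pair is distant, and for some integer $1\le M\le k/10$, where $k$ is the largest power of 2 not exceeding $n-j$,
$$S_{k,M}:=\max_{\chi\in\mathcal N_n}\sum_{\ell\in\mathcal I_n}L_M\big(y_\ell-\hat f_{n-k}(x_\ell),\,\rho_n\chi(2^nx_\ell)\big)>t_{jn}+\log|\mathcal N_n|.$$

Let $n(j)$ be the largest $n$ for which $(j,n)$ is rejected, with $n(j)=j$ if there is none. Let $\hat\jmath$ be the largest minimizer of $n(j)$. The adaptive estimator is

$$\hat f_h=\hat f_{\hat\jmath}(0).$$

For large $n$ we have $c_02^{k_n}>W_n$. The estimators used in (R2) and (R3) are then independent of the observations in $\mathcal I_n$.

To state the risk bound, let $m=m(\alpha)$ be the least integer $m\ge0$ with $2^m\ge2s_h$. With $s'$ from Lemma 3, put

$$\mathcal D=\{d\in B_{s'}:\|d\|_m\le m^{9/q}\},\qquad\Sigma_M(d)=\sum_{\ell\in\mathcal I_m}K_M(d(x_\ell)),\qquad\Pi(d)=\sum_{\ell\in\mathcal I_m}Q(d^\circ(x_\ell)),$$

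where $d^\circ=\operatorname{sign}(d)(|d|-2\rho_m)_+$. The next result uses only the standing assumption on $H$.

**Theorem 3** *The estimator $\hat f_h$ belongs to $\mathcal F_p$. For any fixed $\eta,\omega\in(0,1)$, on an NP scale and for small $h$,*

$$\mathbf E_f|\hat f_h-f(0)|^p\le(1+\eta)\sup_{\substack{d\in\mathcal D\\ \Sigma_{\Lambda^\omega}(d)\le(1+\eta)\Lambda}}|d(0)|^pe^{-\Pi(d)}+\big(\rho(hs_h)\log^C\Lambda\big)^p.\tag{16}$$

**Proof.** Take $f^*$ from Lemma 3. For $i\ge m$, Lemma 4 applies to $Z_i=\|\hat f_i-f^*\|_i$.

*Step 1: false rejections.* We claim that

$$\mathbf P_f\{(m,n)\text{ is rejected}\}\le Cn\,e^{-t_{mn}},\qquad n>m.\tag{17}$$

We may assume that $n$ is large. By (12), all $Z_i$ with $m\le i\le n$ are at most $\tau_{mn}$, except with probability $Cne^{-t_{mn}}$. These bounds rule out (R1). They also rule out (R2), since on $\mathcal I_n$, by (7),
$$|f-\hat f_{n-k_n}|\le C\tau_{mn}\rho_{n-k_n}\le\rho_n.$$

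For (R3), condition on $\hat f_{n-k}$ and suppose $Z_{n-k}\le\tau_{mn}$. By (6),

$$5e^M\sum_{\ell\in\mathcal I_n}H\big((f-\hat f_{n-k})(x_\ell)\big)\le Ce^{k/10}\,W_n\tau_{mn}^2\,2^{-k}\le C.$$

By Lemma 1(a), the exponential of each sum in (R3) has bounded conditional expectation. Markov's inequality and a union bound give (17).

*Step 2: the event $n(m)>m$.* Suppose $n(m)=n>m$, and let $i=\min(n+1,J)$. By the choice of $\hat\jmath$, either $\hat\jmath=i$ or $(\hat\jmath,i)$ is accepted. So the error is at most $\rho_i(2\tau_{0i}+Z_i+1)$. By Lemma 4, $\mathbf E_f[Z_i^p;Z_i>\tau_{0i}]\le C\tau_{0i}^pe^{-t_{0i}}$. Together with (17), this bounds the contribution of $\{n(m)>m\}$ to the risk by

$$C\sum_{n>m}\rho_n^p\,n^Ce^{-t_{mn}}=C\rho_m^p\sum_{n>m}n^Ce^{-\log^2(n+2)}=O(\rho_m^p).$$

*Step 3: the event $n(m)=m$.* Now either $\hat\jmath=m$, or $\hat\jmath<m$ and $(\hat\jmath,m)$ is accepted. The error is at most $\rho_m(2\tau_{\hat\jmath m}+Z_m+1)$, with $\tau_{mm}=0$. On a PP scale $m$ is bounded, and hence $\hat f_h\in\mathcal F_p$.

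On an NP scale $m\asymp\Lambda$. The same bound shows that the case $m-\hat\jmath<k_m$ is absorbed by the last term of (16). So is any *negligible* event, meaning one whose probability is $O(m^{-A})$ for every $A$. The event $Z_m>m$ is negligible.

*Step 4: distant pairs.* Let $\mathcal G$ be generated by the observations outside $\mathcal I_m$. For the powers of two $k\in[k_m,m]$ put $d_k=f^*-\hat f_{m-k}$, and let $d=d_{k_m}$. These functions are $\mathcal G$-measurable, and so is the event

$$E_k=\{d,d_k\in\mathcal D,\ \ |d_k-d|\le2^{-k_m/4}\rho_m\text{ on }\mathcal I_m\}.$$

Suppose that $Z_m\le m$ and that a distant pair $(j,m)$ is accepted. By (R1) and (7), $E_k$ then occurs for the corresponding $k$, and
$$|\hat f_j(0)-f(0)|\le|d(0)|+\rho_m.$$

On $E_k$ there is $\chi\in\mathcal N_m$ such that $\theta_\ell=\rho_m\chi(2^mx_\ell)$ is within $\rho_me^{-W_m}$ of $d_k(x_\ell)$ on $\mathcal I_m$. By Lemma 3(a) and (6), the conditional law of the residuals in (R3) is within $e^{-cW_m}$, in total variation, of the law of $(\xi_\ell+\theta_\ell)$. Again by (6),

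$$\sum_{\mathcal I_m}H(\theta_\ell-d(x_\ell))\le e^{-c\log^2m},\qquad\sum_{\mathcal I_m}\{H(\theta_\ell)+H(d(x_\ell))\}\le e^{C\log^{4/3}m}.$$

Lemma 1(c) gives $\sum K_M(\theta_\ell)=\Sigma_M(d)+o(1)$ for $M\le m$. By Lemma 1(d), on $E_k$ and for $0<\eta'<1$,

$$\mathbf P_f\{S_{k,M}\le(1-\eta')\Sigma_M(d)-1\mid\mathcal G\}\le2\exp\big(-c\eta'^2\Sigma_M(d)/M\big)+e^{-cW_m}.\tag{18}$$

By (7), the threshold in (R3) is at most $(1+o(1))\Lambda$. It is also at most $C(k+\log^8m)$. Suppose that $\Sigma_{\Lambda^\omega}(d)>(1+\eta)\Lambda$.

- If $k/10\ge\lceil\Lambda^\omega\rceil$, apply (18) with $M=\lceil\Lambda^\omega\rceil$ and $\eta'=\eta/4$.
- Otherwise apply it with $M=\lfloor k/10\rfloor$. By Lemma 1(b), $\Sigma_M(d)\ge ck\Lambda^{1-\omega}$, which is far above the threshold.

In both cases the pair is rejected outside a negligible event. There are only $O(\log m)$ values of $k$.

Thus, up to negligible events, a distant pair is accepted only if $d\in\mathcal D$, $\Sigma_{\Lambda^\omega}(d)\le(1+\eta)\Lambda$, and (R2) does not occur. Finally, (R2) occurs as soon as $\xi_\ell+d^\circ(x_\ell)\notin\mathbb S$ for some $\ell\in\mathcal I_m$. Given $\mathcal G$, it is therefore avoided with probability at most $e^{-\Pi(d)}$. This proves (16). □

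The supremum in (16) is evaluated by compactness.

**Lemma 5** *Along a sequence $h\to0$ on an NP scale, let $d\in\mathcal D$ and $|d(0)|\ge\rho_m$. There are points $x'$ with $|2^mx'|\le W_m/2$ and $A:=|d(x')|\ge|d(0)|$ such that, along a subsequence,*
$$A^{-1}d(x'+z/s_h)\to\chi(z)$$
*locally uniformly in $\mathbb C$. Here $\chi\in B_1$ and $\|\chi\|_\infty=|\chi(0)|=1$.*

**Proof.** Let $\varepsilon=W_m^{-1/12}$, and let $x'$ maximize $|d(x)|\exp(-\varepsilon|s_hx|^{1/2})$. For $|2^mx|\ge W_m/2$ this expression is less than $\rho_m$, by the definition of $\mathcal D$. Hence $x'$ lies in the stated range. The rescaled functions are bounded by $\exp(\varepsilon|u|^{1/2})$ on $\mathbb R$ and have type at most $1+o(1)$. Apply (10) and Montel's theorem. □

**Proof of Theorem 2: upper bound.** Put $a=\rho(hs_h\Lambda)$ and use (16) with $\omega=1/2$. By (7) its last term is $o(a^p)$.

Take any sequence of functions $d$ admissible in (16), along which $\lambda$ converges and $|d(0)|/a$ is bounded away from zero. Apply Lemma 5. At least $c/(hs_h)$ points of $\mathcal I_m$ satisfy $|d|\ge A/2$. If $A/a$ were unbounded, then (6) and $K_M\ge cH$ would contradict $\Sigma_{\sqrt\Lambda}(d)\le(1+\eta)\Lambda$. So, along a subsequence,
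$$a^{-1}d(x'+\cdot/s_h)\to\phi\in B_1,\qquad|\phi(0)|\ge\limsup|d(0)|/a.$$

For $t\neq0$ we have $H(at)\sim hs_h\Lambda|t|^q$. Also $\Lambda/\log(1/a)\sim p\lambda$ and $\rho_m=o(a)$. Definition 4 and Fatou's lemma give
$$\int b(\phi)\le1+\eta,\qquad\liminf\Pi(d)\ge p\lambda\int\nu(\phi).$$
Thus $(1+\eta)^{-1/q}\phi$ is admissible in (15), and
$$\limsup|d(0)/a|^pe^{-\Pi(d)}\le(1+\eta)^{p/q}\,\mathcal C(\lambda)^p.$$
Letting $\eta\to0$ proves (13). □

**Remark 2** Uniform errors have $b_+=b_-=\infty$, and we do not obtain their exact constant. For them $K_M\ge cMH$. Theorem 3 with $\omega$ close to 1 and Lemma 5 then show that adaptation costs at most a factor $(\log s_h)^{o(1)}$.

### 5.3 Lower Bound: Optimality Results

In the next lemma the sums run over the whole grid:
$$\Sigma_M=\sum_\ell K_M(f(x_\ell)),\qquad\Pi=\sum_\ell Q(f(x_\ell)).$$

**Lemma 6** *On an NP scale, let $f=f_h$ satisfy $\|f\|_\infty\to0$ and $|f(0)|\ge\rho(hs_h)$. Suppose that, for a fixed $\eta>0$,*
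$$\Sigma_{\sqrt\Lambda}\le(1-\eta)\Lambda,\qquad\Pi=O(1),\qquad\Sigma_\Lambda-\Sigma_{\sqrt\Lambda}\le(\Pi+o(1))\Lambda.$$
*Then every $\tilde f_h\in\mathcal F_p^0$ satisfies*
$$\mathbf E_f|\tilde f_h-f(0)|^p\ge|f(0)|^p\big(e^{-\Pi}-o(1)\big).$$
*If $\Sigma_{\sqrt\Lambda}\le(1-\eta)\Lambda$ and $\Sigma_\Lambda-\Sigma_{\sqrt\Lambda}=o(\Lambda)$, then automatically $\Pi\to0$.*

**Proof.** Let $S_M=\sum L_M(y_\ell,f(x_\ell))$. By Lemma 1(d), $S_{\sqrt\Lambda}=\Sigma_{\sqrt\Lambda}+o_P(\Lambda)$ under $\mathbf P_f$.

Convexity of $\mu\mapsto-\log(1+\mu(z-1))$ shows that $L_M/(1-e^{-M})$ increases with $M$. Hence
$$\frac{S_\Lambda}{1-e^{-\Lambda}}-\frac{S_{\sqrt\Lambda}}{1-e^{-\sqrt\Lambda}}$$
is a sum of non-negative terms. Its expectation is $\Sigma_\Lambda-\Sigma_{\sqrt\Lambda}+o(1)$. The terms with $y_\ell\notin\mathbb S$ contribute $(1+o(1))\Lambda\Pi$ to this expectation. This proves the last assertion. It also shows that the other terms sum to $o_P(\Lambda)$. All observations lie in $\mathbb S$ with probability $e^{-\Pi}+o(1)$, and therefore

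$$\mathbf P_f\{S_\Lambda\le(1-\eta/2)\Lambda\}\ge e^{-\Pi}-o(1).$$

Let $E=\{|\tilde f_h|>|f(0)|/\Lambda\}$. By Markov's inequality and (7), $\mathbf P_0(E)\le e^{-(1-o(1))\Lambda}$. Let $\mathbf P^*$ be the product of the densities
$$(1-e^{-\Lambda})g+e^{-\Lambda}g(\cdot-f(x_\ell)).$$
The squared Hellinger distance is convex, and subadditive over products. Between $\mathbf P^*$ and $\mathbf P_0$ it is thus at most $e^{-\Lambda}\sum H(f(x_\ell))\le C\Lambda e^{-\Lambda}$. Consequently
$$\mathbf P^*(E)\le2\mathbf P_0(E)+C\Lambda e^{-\Lambda}\le e^{-(1-o(1))\Lambda}.$$

By Kakutani's theorem, $d\mathbf P_f/d\mathbf P^*=e^{S_\Lambda}$. So
$$\mathbf P_f\{E,\ S_\Lambda\le(1-\eta/2)\Lambda\}\le e^{(1-\eta/2)\Lambda}\,\mathbf P^*(E)\to0.$$
Hence $\mathbf P_f(E^c)\ge e^{-\Pi}-o(1)$. On $E^c$ the error is at least $(1-1/\Lambda)|f(0)|$. □

**Proof of Theorem 2: lower bound.** We may assume that $\lambda$ converges. Let $\phi$ be admissible in (15), with $\phi(0)\ne0$. Choose a rapidly decreasing $w\in B_1$ with $0\le w\le w(0)=1$, and put
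$$\phi_\eta(u)=(1-3\eta)^{1/q}\,\phi((1-2\eta)u)\,w(\eta u).$$
Then $\phi_\eta\in B_{1-\eta}$, $\int b(\phi_\eta)<1-\eta$ and $\int\nu(\phi_\eta)\le\int\nu(\phi)$. The function $\phi_\eta$ takes only signs for which Definition 4(i) holds.

Let $f=a\phi_\eta(s_h\cdot)$ with $a=\rho(hs_h\Lambda)$. It belongs to $\mathcal A(\alpha)$ by Lemma 3(b). Regular variation, with (6) providing domination, gives
$$\Pi=p\lambda\int\nu(\phi_\eta)+o(1),\qquad\Sigma_M=\Lambda\int b(\phi_\eta)+M\Pi+o(\Lambda),\quad M\in\{\sqrt\Lambda,\Lambda\}.$$
Lemma 6 applies. Let $\eta\to0$ and take the supremum over $\phi$ to obtain (14). □

## 6 Weak Equivalence to White Noise

From now on $g$ is absolutely continuous and $I=\int g'^2/g<\infty$. Then $v=\sqrt g$ is absolutely continuous, $\int v'^2=I/4$, and the difference quotients of $v$ converge to $v'$ in $L^2$ (Hájek, 1972). In particular $H(\theta)\sim I\theta^2/4$ and $q=2$. In this section $\psi_h$ denotes the white noise value,

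$$\psi_h^2=p\log s_h\,\frac{hs_h}{\pi I}=\frac{2\Lambda hs_h}{\pi I}.$$

**Definition 5** *Model (1) is weakly equivalent to white noise if this $\psi_h$ is its adaptive risk.*

**Theorem 4** *Let $I<\infty$ and $p>0$.*

(a) *The estimator of Section 5.2 satisfies (13) on every NP scale.*

(b) *Weak equivalence holds if and only if, for every $\kappa>0$,*
$$\int_{-\theta}^{\theta}K_{\kappa\log(1/\theta)}(t)\,dt\sim\frac{I\theta^3}3,\qquad\theta\downarrow0.\tag{19}$$
*This is the case, in particular, if $\int(g'^2/g)\log(2+|g'/g|)<\infty$.*

(c) *For every $g$ there is a set $\Theta\subset(0,1/2)$ with*
$$\int_\Theta\frac{d\theta}{\theta\log(1/\theta)}<\infty$$
*such that (14) holds on every NP scale when the infimum is restricted to those $\alpha$ with $\psi_h(\alpha)\notin\Theta$.*

(d) *There is an infinitely differentiable $g$, with $I<\infty$ and all moments finite, which has the following property. For each fixed $\alpha$ there is a sequence $h\to0$ along which*
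$$\sup_{f\in\mathcal A(\alpha)}\mathbf E_f|\hat f_h-f(0)|^p\le\big(hs_h(\log s_h)^{o(1)}\big)^{p/2}.$$

The integral condition in (c) implies that $\Theta$ has logarithmic density zero. The proof rests on the following bounds for the probability
$$G(\theta)=\mathbf P\{g(\xi_0)>4g(\xi_0+\theta)\}$$
that one observation has a large likelihood ratio.

**Lemma 7** *As $\theta\to0$ and $M\to\infty$,*
$$(1-o(1))\frac{I\theta^2}2\le K_M(\theta)\le(1+o(1))\frac{I\theta^2}2+MG(\theta).\tag{20}$$
*Moreover*
$$G(\theta)\le4\theta^2\int\frac{g'^2}g\,\mathbb 1\Big\{\Big|\frac{g'}g\Big|>\frac1{2|\theta|}\Big\},\tag{21}$$
*and $G(\theta)\le G_1(|\theta|)$ for an increasing function $G_1$ with $\int_0^\infty G_1(\theta)\theta^{-3}d\theta<\infty$.*

**Proof.** Let $F$ be as in the proof of Lemma 1. For fixed $M$, $F/\theta^2\to(1-e^{-M})^2g'^2/(2g)$ almost everywhere on $\{g>0\}$. Fatou's lemma and monotonicity in $M$ give the left side of (20).

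On $\{g_1\le4g_0\}$, bound $F$ by its value at $M=\infty$, which is at most $C(\sqrt{g_1}-\sqrt{g_0})^2$ there. After division by $\theta^2$ this majorant converges in $L^1$. So this set contributes at most $(1+o(1))I\theta^2/2$. On its complement $F\le Mg_1$. This proves (20).

Suppose $v(y)>2v(y+\theta)$. Then the integral of $|v'|\mathbb 1\{v\le v(y)\}$ between $y$ and $y+\theta$ exceeds $v(y)/2$. Points with $|g'/g|\le1/(2|\theta|)$ contribute at most $v(y)/4$ to it, so the other points contribute more than $v(y)/4$. Square, apply the Cauchy–Schwarz inequality and integrate over $y$ to obtain (21).

The same assumption gives $v(y)<2|\theta|v^*(y)$, where $v^*$ is the uncentred Hardy–Littlewood maximal function of $v'$. Put $G_1(\theta)=\mathbf P\{v(\xi_0)<2\theta v^*(\xi_0)\}$. By Fubini's theorem and the maximal inequality,
$$\int_0^\infty G_1(\theta)\theta^{-3}d\theta\le2\int(v^*)^2\le CI.\qquad\square$$

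**Proof of Theorem 4.** *Part (a).* By (20), $K_M\ge(2-o(1))H$. With $\Pi\ge0$, this is all that the upper bound in Theorem 2 needs for $b_\pm=2$ and $\nu_\pm=0$. The constant is $(2\pi)^{-1/2}$, since
$$\phi(0)=\frac1\pi\int\phi(u)\operatorname{sinc}u\,du,\qquad\phi\in B_1\cap L^2,$$
where $\operatorname{sinc}u=u^{-1}\sin u$.

*Part (b), sufficiency.* For $t\in[1-3\eta,1-2\eta]$ let $f=t\psi_h\operatorname{sinc}((1-\eta)s_h\cdot)$. It belongs to $\mathcal A(\alpha)$ by Lemma 3(b), and Poisson summation gives
$$\frac I2\sum f(x_\ell)^2=\frac{t^2\Lambda}{1-\eta}\le(1-2\eta)\Lambda.$$
By Lemma 6 and the left side of (20), (14) follows if, for each $\eta$, some $t=t_h$ satisfies

$$\Sigma_\Lambda\le\frac I2\sum f(x_\ell)^2+o(\Lambda).\tag{22}$$

Conditions (19) and (20) imply
$$\int_{-\theta}^\theta\big|K_{\kappa\log(1/\theta)}(z)-Iz^2/2\big|\,dz=o(\theta^3).$$
On a regular scale there is $\kappa$ with $\Lambda\le\kappa\log(1/\theta)$ for all $\theta\le\psi_h$. Apply the last display for each $\ell$, with $\theta=|f(x_\ell)|/t$, and sum. The average over $t$ of $\sum(K_\Lambda(f(x_\ell))-If(x_\ell)^2/2)_+$ is then $o(\Lambda)$, which gives (22).

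Under the logarithmic moment condition, (21) gives $G(\theta)=o(\theta^2/\log(1/|\theta|))$. Then (19) follows from (20).

*Part (b), necessity.* Suppose (19) fails. By (20) there are $\kappa,c_1>0$ and a sequence $\theta\to0$ along which its left side is at least $(1+c_1)I\theta^3/3$.

Take the NP scale $r=1$, $\beta=\gamma=h^{1-\delta}$, with a small $\delta$ to be fixed last. Choose $h$ so that $\psi_h\sim10\theta$. Put $M_1=\lceil\kappa\log(1/\theta)\rceil$. Then
$$M_1/\Lambda\to\frac{\kappa\delta}{p(1-\delta)}.$$

We return to Step 4 of the proof of Theorem 3, with $\omega=1/2$. Only those $d\in\mathcal D$ with $\Sigma_{\sqrt\Lambda}(d)\le(1+\eta)\Lambda$ matter, and they satisfy $|d(0)|\le(\sqrt{1+\eta}+o(1))\psi_h$. Consider such functions with $|d(0)|\ge(1-\eta)\psi_h$.

By Lemma 5, along subsequences $\psi_h^{-1}d(x'+\cdot/s_h)\to\phi$, where
$$(1-\eta)^2\le\phi(0)^2\le\frac1\pi\int\phi^2\le\liminf\frac{\Sigma_{\sqrt\Lambda}(d)}\Lambda\le1+\eta.$$
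The reproducing formula gives $\|\phi\mp\operatorname{sinc}\|_\infty^2\le\pi^{-1}\int(\phi\mp\operatorname{sinc})^2\le3\eta$ for one of the signs. Note that $\operatorname{sinc}(3\pi/2)<-1/5$. For small $\eta$, therefore, $d(x'+u/s_h)$ runs through all of $[-\theta,\theta]$ as $u$ ranges over $[0,3\pi/2]$. Its slope there is at most $2\psi_h$.

The excess $e(z)=K_{M_1}(z)-(1-\eta)Iz^2/2$ is non-negative for small $z$, and $\int_{-\theta}^\theta e\ge c_1I\theta^3/3$. By Lemma 1(c) its Lipschitz constant on $[-2\psi_h,2\psi_h]$ is $O(M_1\psi_h)$. Summing over the design points with $u\in[0,3\pi/2]$, we obtain
$$\sum e(d(x_\ell))\ge\frac1{2\psi_hhs_h}\int_{-\theta}^\theta e\;-O(M_1\psi_h^2)\ge c_2\Lambda,$$
where $c_2>0$ depends only on $c_1$. So, for a small $\eta$ depending only on $c_1$ and $p$, and for small $h$,
$$\Sigma_{\sqrt\Lambda}(d)\ge\tfrac34\Lambda,\qquad\Sigma_{M_1}(d)\ge\big((1-\eta)^3+c_2-o(1)\big)\Lambda\ge(1+c_2/2)\Lambda.$$

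Distant pairs $(j,m)$ with $m-j\le m/2$ have thresholds at most $(\frac12+o(1))\Lambda$. By the first inequality and the argument of Step 4, they are rejected outside a negligible event.

The remaining pairs involve at most two values of $k$, both above $m/4$. For small $\delta$ the level $M_1$ is allowed in (R3) for both. By the second inequality and (18), we can fix $\delta$ so small that all these pairs are rejected with conditional probability at least $1/2$, up to negligible events. Along our sequence, then,
$$\limsup\ \sup_{f\in\mathcal A(\alpha)}\psi_h^{-p}\,\mathbf E_f|\hat f_h-f(0)|^p\le\max\big\{(1-\eta)^p,\ \tfrac12(1+\eta)^{p/2}\big\}<1.$$
Since $\hat f_h\in\mathcal F_p$, (14) fails.

*Part (c).* Let $G_2(\theta)=\int_0^\infty G_1(\theta\min(1,1/u))\,du$. By Lemma 7 and Fubini's theorem, $\int_0^\infty G_2(\theta)\theta^{-3}d\theta<\infty$. Choose a positive $\varepsilon(\theta)\to0$, as $\theta\to0$, so slowly that $G_2(\theta)\theta^{-3}/\varepsilon(\theta)$ remains integrable on $(0,1/2)$. The set
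$$\Theta=\{\theta\in(0,1/2):\ G_2(\theta)>\varepsilon(\theta)\theta^2/\log(1/\theta)\}$$
satisfies the stated integral condition. If $\psi_h\notin\Theta$, then the functions $f$ used for sufficiency satisfy
$$\sum G(f(x_\ell))\le\frac{CG_2(\psi_h)}{hs_h}=o\Big(\frac\Lambda{\log(1/\psi_h)}\Big)=o(1).$$
Now (20) gives (22), and hence (14).

*Part (d).* Let $w$ be an infinitely differentiable density supported on $[-1/2,1/2]$, with finite Fisher information. Put $n_i=2^{2^i}$ for $i\ge1$. Let $a_n=i^{-4}$ when $n_i-i^2\le n\le n_i$, and $a_n=0$ for all other $n$. Define
$$g(y)\propto\sum_na_n2^{-n}\,w\big(2^n(y-3n)\big).$$
The $n$th term has width $2^{-n}$, mass proportional to $a_n4^{-n}$, and information proportional to $a_n$. Since $\sum a_n<\infty$, the density is smooth and has finite information and all moments.

A shift with $2^{-n}\le|\theta|\le1$ moves the $n$th term off the support of $g$. By Lemma 1(b), for $i\ge2$,
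$$K_M(\theta)\ge cMi^{-4}\theta^2,\qquad2^{-n_i}\le|\theta|\le2^{i^2-n_i}.\tag{23}$$

Fix $\alpha$ and choose $h=h_i$ so that $\rho:=\rho(hs_h)\sim2^{-n_i}$. Then $\Lambda\asymp\log\log(1/h)\asymp2^i$. Fix $\omega\in(0,1)$, and let $d\in\mathcal D$ satisfy $|d(0)|\ge\rho\Lambda^{1-\omega}$. By Lemma 5, there is $A\ge|d(0)|$ such that $A/2\le|d|\le2A$ at no fewer than $c/(hs_h)$ points of $\mathcal I_m$.

- If $A\le\rho\Lambda$, then (23) gives $\Sigma_{\Lambda^\omega}(d)\ge ci^{-4}\Lambda^{2-\omega}$.
- If $A>\rho\Lambda$, then $K_M(\theta)\ge c\min(1,\theta^2)$ gives $\Sigma_{\Lambda^\omega}(d)\ge c\Lambda^2$.

In neither case is $d$ admissible in (16) for large $i$. The risk is therefore $O((\rho\Lambda^{1-\omega})^p)$ for every $\omega<1$. Since $\rho^2\asymp hs_h$, this proves (d). □
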